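# A short proof of asymptotic normality for (non-)normalized associated-kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esstafa, Kokonendji and Ngô stated central limit theorems for the continuous associated-kernel density estimator and for its version normalized to unit mass. We give a short proof of both, under their conditions on the density and the bandwidth, on an interval support. The first theorem uses only the second moment and the height of the kernel at the target point. The second needs control of the kernel over the whole support. We prove it when the second-moment bound and any one of three other bounds are uniform over the support, which includes the way the original proof uses its assumptions. We also prove it for the lognormal, Weibull and gamma kernels, whose bounds are not uniform. An example shows that the second theorem is false if the constants may depend freely on the point. The main step bounds the bias of the normalizing variable by integrating Chebyshev's inequality against the variation of the density.

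*MSC2020 subject classifications:* 62G07, 62G20.

*Keywords and phrases:* Asymmetric kernel, bounded variation, central limit theorem, normalizing constant.

## 1. Introduction

An associated kernel is a smoother whose shape may change with the point of estimation, so that it can fit the support of the unknown density. The class contains the convolution kernels of Parzen [11] and the beta and gamma kernels of Chen [3, 4]. Kokonendji and Libengué Dobélé-Kpoka [10] studied consistency in this general setting. The resulting estimators need not integrate to one, and it is natural to divide them by their mass. This normalization was analysed by Esstafa, Kokonendji and Somé [7] for discrete kernels, and by Esstafa, Kokonendji and Ngô [6] for continuous ones.

**Definition 1.1.** Let $\mathbb T\subseteq\mathbb R$ be an interval. For $z\in\mathbb T$ and $h>0$, let $K_{z,h}$ be a probability density on $\mathbb R$ whose support contains $z$, and let $Z_{z,h}$ have this density. The family is a *continuous associated kernel* if $\mathbb E(Z_{z,h}-z)^2\to0$ as $h\to0$, for every $z\in\mathbb T$.

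We take $K_{z,h}(y)$ jointly measurable in $(z,y)$. Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbb T$, extended by zero to $\mathbb R$. Given bandwidths $h_n\to0$ and an exponent $\alpha>0$, abbreviate
$$\delta=h_n^\alpha,\qquad K_z=K_{z,h_n},\qquad Z_z=Z_{z,h_n},\qquad w_n(y)=\int_{\mathbb T}K_z(y)\,dz .$$
The unnormalized estimator, its mass and the normalized estimator are
$$\widetilde f_n(x)=\frac1n\sum_{i=1}^nK_x(X_i),\qquad C_n=\int_{\mathbb T}\widetilde f_n(z)\,dz=\frac1n\sum_{i=1}^nw_n(X_i),\qquad \widehat f_n(x)=\frac{\widetilde f_n(x)}{C_n}.$$
We set $\widehat f_n=0$ if $C_n\in\{0,\infty\}$. Note that
$$\mathbb E\widetilde f_n(z)=\mathbb Ef(Z_z),\qquad \mathbb EC_n=\int_{\mathbb T}\mathbb Ef(Z_z)\,dz. \tag{1.1}$$

The main result of [6] is its Theorem 3.7, together with the unnormalized version, Theorem 3.4. Under the assumptions recalled in Section 2, and when $n\delta\to\infty$ and $\sqrt n\,\delta^{3/2}\to0$, they assert that $\sqrt{n\delta}\,(\widehat f_n(x)-f(x))$ and $\sqrt{n\delta}\,(\widetilde f_n(x)-f(x))$ both converge in law to $\mathcal N(0,\sigma^2(x))$, where
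$$\sigma^2(x)=f(x)\lim_{n\to\infty}\delta\int_{\mathbb T}K_x^2(y)\,dy. \tag{1.2}$$
The existence of this limit is implicit in those statements, and we assume it whenever $\sigma^2(x)$ appears.

The proof in [6] splits the support into a central interval and two monotone tails, and repeats this for the first three powers of the kernel. It then treats $C_n$ by a covariance expansion, dominated convergence and an exponential inequality. We replace these steps by two estimates of a single quantity, $\mathbb E|f(Z_z)-f(z)|$:

- At the target point it is $O(\delta)$. This gives both the bias and the variance of $\widetilde f_n(x)$.
- If the second-moment bound on the kernel is uniform, its integral over $\mathbb T$ is also $O(\delta)$. This gives the bias of $C_n$.

The normalized theorem needs one clarification. The assumptions of [6] are written point by point, but its proof integrates them over $\mathbb T$ with common constants. With purely pointwise constants the theorem is false (Section 3.3). We prove it with the uniformity used in that proof, and also under two alternative forms of uniformity. Three of the examples in [6] do not have uniform constants, and we cover them by a direct computation.

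Several ingredients are known. Obtaining Lindeberg's condition from the height of the kernel is standard; see Baraket et al. [1] for a recent use with Dirichlet kernels. Breuil and Kaakaï [2], who study hazard rates with general associated kernels, observe that the height also controls the integrals of the square and the cube of the kernel. Bounding an $L^1$ approximation error through the variation of the function is classical for convolution kernels (see Devroye and Györfi [5]), and Hoeffding [9] did so for Bernstein-type polynomials. Lemma 3.2 adapts that idea to kernels known only through a second moment. For the beta kernel, the expected mass is computed by Hallberg Szabadváry [8]. We know of no proof of the general normalized theorem other than that of [6]. All our references to [6] are to its June 2023 preprint, the only version we have consulted.

Section 2 gives the assumptions and checks them on examples. Section 3 contains the results and the counterexample, and Section 4 the two remaining proofs.

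## 2. Assumptions and examples

The assumptions of [6] read as follows in our notation.

**(A0)** $f\in C^1(\mathbb T)$ and $\int_{\mathbb T}|f'|<\infty$. For each $z\in\mathbb T$ there are points $z_-<z<z_+$ of $\mathbb T$ such that $f$ increases on $\mathbb T\cap(-\infty,z_-]$ and decreases on $\mathbb T\cap[z_+,\infty)$.

**(A1)** For each $z\in\mathbb T$,
$$\mathbb E(Z_z-z)^2=O(\delta^2),\qquad \sup_{y\in\mathbb T}K_z(y)=O(\delta^{-1}), \tag{2.1}$$
and $\int_{\mathbb T}K_z^p(y)\,dy=O(\delta^{1-p})$ for $p=2,3$.

**(A2)** For each $y\in\mathbb T$, $w_n(y)<\infty$ and $\int_{\mathbb T}K_z^2(y)\,dz=O(\delta^{-1})$.

The first bound in (2.1) is equivalent to the separate bounds on the mean and variance of $Z_z$ in [6]. That $\mathbb T$ is an interval is used tacitly in [6, Remark 2.1], and (A0) forces it to be open. We do not need the further conditions of [6] that $\alpha\ge1$ and that each kernel's support contain $\mathbb T$.

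**Remark 2.1.** We use (A0) only through two consequences. Since $f'$ is integrable, $f$ is bounded and has limits at the endpoints of $\mathbb T$. As $f$ is also differentiable at each $x\in\mathbb T$, there is $L_x<\infty$ such that
$$|f(y)-f(x)|\le L_x|y-x|,\qquad y\in\mathbb R. \tag{2.2}$$
Next, let $\mu$ be the measure $|f'(t)|\,dt$ on $\mathbb T$, plus an atom at each finite endpoint equal to the limit of $f$ there. Then $V:=\mu(\mathbb R)<\infty$. The increment of $f$ between two points is at most the $\mu$-measure of the closed interval joining them, so
$$|f(y)-f(z)|\le\mu\{t:|t-z|\le|y-z|\},\qquad y\in\mathbb R,\ z\in\mathbb T. \tag{2.3}$$

For the normalized estimator we make the uniformity explicit.

**(U)** There is a constant $c$ such that, for all large $n$,
$$\mathbb E(Z_z-z)^2\le c^2\delta^2\qquad\text{for all }z\in\mathbb T, \tag{2.4}$$
and one of the following bounds holds for all $y,z\in\mathbb T$:
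$$\text{(a)}\ \ w_n(y)\le c;\qquad\text{(b)}\ \ K_z(y)\le c/\delta;\qquad\text{(c)}\ \ \int_{\mathbb T}K_u^2(y)\,du\le c/\delta .$$

The proof in [6] uses (2.4) in its display (3.7). It uses (a) to bound the summands $Y_{i,n}$ just before that display and in its (5.17), and (c) in its (5.16). Thus version (a) of (U) already covers the theorem as it is argued there. Version (b) shows that (A2) can be dropped altogether when (A1) is uniform.

For kernels that spread out as $z$ grows, the following condition can replace (U).

**(M)** $\mathbb E|w_n(X_1)-1|=O(\delta)$.

**Example 2.2.** The eight examples of [6] fall into three groups.

1. *Location kernels.* Let $K_{z,h}(y)=h^{-1}k((y-z)/h)$, where $k$ is a bounded density with finite variance. Then (2.1) and (U)(a) hold with $\alpha=1$, since $w_n\le1$. This covers the Gumbel, extreme value, logistic, Gaussian and other such classical kernels.

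2. *Lognormal and Weibull kernels on $(0,\infty)$.* Here $Z_z=zW$, with $W=e^{h^2+hN}$ for a standard normal $N$, or $W=E^h$ for a standard exponential $E$ and $h<1$. In both cases $\mathbb E(W-1)^2=O(h^2)$ and the density $k$ of $W$ is $O(1/h)$. So (2.1) holds at each point with $\alpha=1$. Moreover,
$$w_n(y)=\int_0^\infty k(y/z)\,\frac{dz}z=\mathbb E\,W^{-1},$$
which equals $e^{-h_n^2/2}$ or $\Gamma(1-h_n)$ respectively. Both are $1+O(h_n)$, so (M) holds.

3. *Gamma kernel on $(0,\infty)$.* Here $Z_z$ is gamma with shape $1+z/h$ and scale $h$. We have $\mathbb E(Z_z-z)^2=zh+2h^2$, and Stirling's formula gives $\sup K_z=K_z(z)\sim(2\pi zh)^{-1/2}$. So (2.1) holds at each point with $\alpha=1/2$, rather than with the value $\alpha=1$ listed in [6]. Let $G_s$ be gamma with shape $s$ and scale $1$, and put $\lambda=y/h_n$. The classical series for the incomplete gamma function gives
$$w_n(y)=\int_0^1\sum_{j\ge0}\frac{e^{-\lambda}\lambda^{s+j}}{\Gamma(s+j+1)}\,ds=\int_0^1\mathbb P(G_s\le\lambda)\,ds .$$
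Hence $\int_0^\infty|w_n(y)-1|\,dy=h_n\int_0^1\mathbb EG_s\,ds=h_n/2$. Since $f$ is bounded under (A0), (M) holds.

## 3. Results for the two estimators

### 3.1. The unnormalized estimator

The first result contains Theorems 3.3 and 3.4 of [6] and needs no uniformity. Its proof is in Section 4.

**Theorem 3.1.** *Assume (A0), and assume (2.1) at the point $z=x\in\mathbb T$. Then*
$$\mathbb E\big(\widetilde f_n(x)-f(x)\big)^2=O\big(\delta^2+(n\delta)^{-1}\big).$$
*If moreover $n\delta\to\infty$, $n\delta^3\to0$ and the limit in (1.2) exists, then*
$$\sqrt{n\delta}\,\big(\widetilde f_n(x)-f(x)\big)\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,\sigma^2(x)\big).$$

### 3.2. The normalized estimator

The following lemma is the main step.

**Lemma 3.2.** *Under (A0) and (2.4),*
$$\int_{\mathbb T}\mathbb E|f(Z_z)-f(z)|\,dz\le4cV\delta .$$
*In particular, $|\mathbb EC_n-1|\le4cV\delta$.*

*Proof.* By (2.3), Tonelli's theorem and Chebyshev's inequality,
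$$\mathbb E|f(Z_z)-f(z)|\le\int\mathbb P\big(|Z_z-z|\ge|t-z|\big)\,\mu(dt)\le\int\min\Big\{1,\frac{c^2\delta^2}{(t-z)^2}\Big\}\,\mu(dt).$$
For each $t$, the last integrand has integral $4c\delta$ over $z\in\mathbb R$. Integrating in $z$ therefore gives the first claim. The second follows from (1.1) and $\int_{\mathbb T}f=1$. $\square$

The corresponding step in [6] integrates an envelope that is at least $\max_{[z_-,z_+]}|f'|$. This envelope need not be integrable: for the standard normal density it is at least $|f'(1)|$ at every $z\ge1$. Lemma 3.2 needs no envelope.

The next proposition is proved in Section 4. Its first part adds a rate to [6, Proposition 3.5].

**Proposition 3.3.** *Assume (A0).*

(i) *Under (U)(a), $\mathbb E(C_n-1)^2=O(\delta^2+n^{-1})$.*

(ii) *Under any version of (U), or under (M), $\mathbb E|C_n-1|=O(\delta+n^{-1/2}\delta^{-1/4})$.*

We can now prove the main theorem.

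**Theorem 3.4.** *Assume (A0), assume (2.1) at the point $z=x\in\mathbb T$, and assume either (U) or (M). If $n\delta\to\infty$, then $\widehat f_n(x)\to f(x)$ in probability. If moreover $n\delta^3\to0$ and the limit in (1.2) exists, then*
$$\sqrt{n\delta}\,\big(\widehat f_n(x)-f(x)\big)\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,\sigma^2(x)\big).$$

*Proof.* When $n\delta\to\infty$, Proposition 3.3 gives $C_n\to1$ in probability, and consistency follows from Theorem 3.1. When also $n\delta^3\to0$,
$$\sqrt{n\delta}\;\mathbb E|C_n-1|=O\big(\sqrt{n\delta^3}+\delta^{1/4}\big)\to0 .$$
On the event $\{0<C_n<\infty\}$, whose probability tends to one,
$$\sqrt{n\delta}\,\big(\widehat f_n(x)-f(x)\big)=\frac{\sqrt{n\delta}\,\big(\widetilde f_n(x)-f(x)\big)-f(x)\sqrt{n\delta}\,(C_n-1)}{C_n}.$$
Theorem 3.1 and Slutsky's theorem give the result. $\square$

### 3.3. Pointwise constants are not enough

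This subsection is not used in the proofs. It shows that a global condition such as (U) or (M) cannot be omitted.

**Proposition 3.5.** *There are a density and a kernel on $\mathbb T=\mathbb R$, with all supports equal to $\mathbb R$ and $\alpha=1$, that have the following properties. Assumption (A0) holds, (A1) holds uniformly on compact sets, and (A2) holds uniformly on $\mathbb R$. Yet, whenever $nh_n\to\infty$,*
$$\widehat f_n(x)\xrightarrow{\ \mathbb P\ }\frac{f(x)}{1+1/(2\sqrt\pi)}\ne f(x)\qquad\text{for every }x\in\mathbb R .$$

*Proof.* Let $f=\varphi$ be the standard normal density, and let $I_h=[1/h,\,1/h+1]$. Put $K_{z,h}=\varphi$ for $z\in I_h$, and let $K_{z,h}$ be the $\mathcal N(z,h^2)$ density otherwise.

For $z$ in a given compact set and $h$ small, this is the usual Gaussian kernel, which gives (A1). Also $w_n\le2$ and $\int K_z^2(y)\,dz\le1/h_n+1$ for all $y$, which gives (A2).

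Thus $\operatorname{Var}C_n\le4/n$. With $N$ standard normal, (1.1) gives
$$\mathbb EC_n=\mathbb P\Big(\sqrt{1+h_n^2}\,N\notin I_{h_n}\Big)+\int\varphi^2\longrightarrow1+\frac1{2\sqrt\pi}.$$
So $C_n$ converges in probability to this constant, while $\widetilde f_n(x)\to f(x)$ in probability by Theorem 3.1. $\square$

## 4. Proofs of Theorem 3.1 and Proposition 3.3

**Proof of Theorem 3.1.** By (2.2), (2.1) and the Cauchy–Schwarz inequality,
$$\Delta_n:=\mathbb E|f(Z_x)-f(x)|\le L_x\,\mathbb E|Z_x-x|=O(\delta).$$
Put $Y_i=K_x(X_i)$. By (2.1), there is a constant $c_x$ such that $K_x\le c_x/\delta$ on $\mathbb T$ for large $n$. Hence $0\le Y_i\le c_x/\delta$, and
$$|\mathbb EY_1-f(x)|\le\Delta_n,\qquad\Big|\,\delta\,\mathbb EY_1^2-f(x)\,\delta\int_{\mathbb T}K_x^2\,\Big|\le\delta\int_{\mathbb T}K_x^2\,|f-f(x)|\le c_x\Delta_n. \tag{4.1}$$
The first inequality and $\mathbb EY_1^2\le(c_x/\delta)\,\mathbb EY_1$ give the bound on the mean squared error.

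Under the additional assumptions, consider the centered i.i.d. variables $\xi_i=\sqrt{\delta/n}\,(Y_i-\mathbb EY_1)$. By (4.1),
$$n\,\mathbb E\xi_1^2=\delta\operatorname{Var}Y_1\to\sigma^2(x),\qquad\text{while}\qquad|\xi_i|\le\frac{c_x}{\sqrt{n\delta}}\to0 .$$
For fixed $t$, Taylor's formula now gives $\mathbb Ee^{it\xi_1}=1-\{t^2\sigma^2(x)/2+o(1)\}/n$. Thus $\sum_{i\le n}\xi_i$ converges in law to $\mathcal N(0,\sigma^2(x))$, including when $\sigma^2(x)=0$. Finally, $\sqrt{n\delta}\,(\widetilde f_n(x)-f(x))$ differs from this sum by at most $\sqrt{n\delta}\,\Delta_n=O(\sqrt{n\delta^3})\to0$. $\square$

**Proof of Proposition 3.3.** Under (U)(a), $C_n$ is an average of $n$ independent variables with values in $[0,c]$. So Lemma 3.2 gives
$$\mathbb E(C_n-1)^2\le(4cV\delta)^2+c^2/n .$$
This proves (i), and also (ii) in this case. Under (M), we have $\mathbb E|C_n-1|\le\mathbb E|w_n(X_1)-1|=O(\delta)$.

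It remains to treat the alternative versions (b) and (c) of (U). Truncate by setting
$$w_n^\circ(y)=\int_{\mathbb T}K_z(y)\,\mathbf 1_{\{|y-z|\le\sqrt\delta\}}\,dz,\qquad C_n^\circ=\frac1n\sum_{i=1}^nw_n^\circ(X_i)\le C_n .$$
Then $\sup_{\mathbb T}w_n^\circ=O(\delta^{-1/2})$, directly under (b) and by the Cauchy–Schwarz inequality under (c).

Use $f(Z_z)\le|f(Z_z)-f(z)|+f(z)$, Lemma 3.2 and Chebyshev's inequality to bound the discarded mass:
$$\mathbb E(C_n-C_n^\circ)=\int_{\mathbb T}\mathbb E\Big[f(Z_z)\,\mathbf 1_{\{|Z_z-z|>\sqrt\delta\}}\Big]\,dz\le4cV\delta+c^2\delta .$$
Together with Lemma 3.2, this gives $\mathbb EC_n^\circ=1+O(\delta)$. Consequently
$$\operatorname{Var}C_n^\circ\le n^{-1}\Big(\sup_{\mathbb T}w_n^\circ\Big)\,\mathbb EC_n^\circ=O\big(n^{-1}\delta^{-1/2}\big).$$
Therefore
$$\mathbb E|C_n-1|\le\mathbb E(C_n-C_n^\circ)+|\mathbb EC_n^\circ-1|+\sqrt{\operatorname{Var}C_n^\circ}=O\big(\delta+n^{-1/2}\delta^{-1/4}\big).\qquad\square$$
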